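# The Rényi Loss Is Optimal for One-Pass Contrastive Learning under Hard Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard augmentations often destroy what two views have in common. Lee and Shin found that a contrastive objective built on Rényi divergence copes with them better than InfoNCE, and attributed the gain in part to its exponential weighting of easy positives. We prove that this weighting is asymptotically optimal.

In the Gaussian two-view model where only a fraction $\eta$ of the positive pairs share content, we compute the exact learning curve of one pass of Rényi training. It has a phase transition at an explicit sample size $n_*$. Beyond it, training proceeds as if the first $n_*$ pairs had been discarded and the matched pairs among the rest had been revealed. InfoNCE instead loses a factor $1/\eta$ in sample size throughout.

Our main theorem is a matching lower bound, including the constant. When mini-batch noise is modeled as Gaussian, no loss, optimizer or architecture with up to $d^3$ parameters, on $d$-dimensional views, learns faster before $n_*$ or reaches the transition earlier. We also extend the gain to general feature maps and to views that share nuisance features.

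## 1 Introduction

A contrastive method is specified by an augmentation and an objective, and the two choices interact. Strong augmentations remove shortcuts, but they also produce positive pairs with no content in common [3, 4]. Lee and Shin [1] replaced the KL divergence behind InfoNCE [2] by a Rényi divergence of order $\gamma>1$. The gradient of their objective weights each positive pair by an exponential of its current score, and their experiments show that the benefit grows with the strength of the augmentation.

This raises two questions. How much can this weighting gain? Could another objective gain more? At the start of training the scores carry no information, so the model must learn the content and learn which pairs contain it at the same time.

We answer both questions for one-pass training in a high-dimensional model. The views lie in $\mathbb R^d$. A fraction $\eta\to0$ of the positive pairs is *matched*, with total squared canonical correlation $\mu\to\infty$. A critic is evaluated by the signal-to-noise ratio $u\in[0,\mu]$ with which it separates matched pairs from negatives. Put

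$$n_*=\frac{d^2}{\eta^2\mu^2}.$$

After $n=\lambda n_*$ pairs, with $\lambda$ fixed, the value of $u$ is asymptotically as follows.

| Learner | $\lambda<1$ | $\lambda>1$ |
|---|---|---|
| InfoNCE | $\lambda$ | $\lambda$ |
| Rényi | $\log\frac1{1-\lambda}$ | $\big(\frac1\mu+\frac\eta{\lambda-1}\big)^{-1}$ |
| Told which pairs are matched | $\big(\frac1\mu+\frac\eta\lambda\big)^{-1}$ | $\big(\frac1\mu+\frac\eta\lambda\big)^{-1}$ |

The first branch of the Rényi curve is traced by plain gradient ascent from zero with a constant step size. The order must satisfy $(\gamma-1)\eta\mu\to\infty$, which quantifies how it should grow with the hardness of the augmentation.

We then consider learners that may use any loss, train an overparameterized nonlinear model, and process their gradients with unlimited computation. With Gaussian gradient noise, none of them exceeds $\log\frac1{1-\lambda}$. Thus $n_*$ is a limit of one-pass gradient learning itself, and the Rényi objective attains it with a bilinear critic.

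## 2 Related Works

Birrell et al. [5] gave the variational formula behind the Rényi objective. Chuang et al. [4] proposed another loss that weights positives exponentially. Fujisawa and Eguchi [6] introduced a closely related criterion for robust estimation, and Sasaki and Takenouchi [7] applied it to representation learning. These works do not determine high-dimensional learning curves.

The closest results concern linear contrastive learning with mismatched pairs. Nakada et al. [8] obtained an error of order $1/(\eta\sqrt n)$. Pareek et al. [9] showed that this rate is tight for the unfiltered method and that teacher-based filtering improves it, provided $n\gtrsim d/\eta^2$. They asked whether a single training loop can improve the dependence on $\eta$. Theorem 4.2 answers this for whitened views, and its threshold lies below $d/\eta^2$ when $\mu\gg\sqrt d$.

Deshpande and Montanari [10] found that the exponential is the best message-passing nonlinearity for hidden cliques, and Hajek et al. [11] extended this to submatrix localization. The same Cauchy–Schwarz mechanism underlies our upper bound. Optimal weighting within specified families of online rules has been studied in statistical physics [12, 13], and Ben Arous et al. [14] determined the order of the sample complexity of online SGD for many inference problems.

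On the side of lower bounds, Celentano et al. [15] proved sharp limits for first-order methods that multiply by a fixed data matrix. Abbe and Boix-Adserà [16] proved limitations of noisy gradient descent for general architectures. Our bound covers general architectures and is also sharp in the constant. Its truncated likelihood recursion follows an idea of Simchowitz et al. [17], and its comparison of nearby parameters is in the spirit of Wang's Harnack inequality [18].

## 3 Preliminaries

### 3.1 Rényi contrastive objective

For a feature map $\phi$ with values in $\mathbb R^p$, consider the critic $f_W(x,y)=\langle W,\phi(x,y)\rangle$. On a batch of $m$ positive pairs, the objective is

$$
\hat{\mathcal I}_\gamma(W)=\frac1{\gamma-1}\log\frac1m\sum_ie^{(\gamma-1)f_W(x_i,y_i)}-\frac1\gamma\log\frac1{m(m-1)}\sum_{i\ne j}e^{\gamma f_W(x_i,y_j)}.
$$

This is the RMLCPC objective of [1] with in-batch negatives and skew $\alpha=0$, the case used in its gradient analysis.

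All limits are taken as the dimension grows. The order may vary with the dimension, subject to $\gamma\ge\gamma_0$ for a fixed $\gamma_0>1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and omit the rounding of batch sizes.

### 3.2 A model of hard augmentations

For $\|\Sigma\|_{\rm op}\le1$, let $P_\Sigma$ be the centered Gaussian law on $\mathbb R^d\times\mathbb R^d$ with $\mathbb Exx^\top=\mathbb Eyy^\top=I$ and $\mathbb Exy^\top=\Sigma$. Let $Q$ be the product of its marginals. In the **Gaussian model**, positive pairs follow

$$P=\eta P_\Sigma+(1-\eta)Q,$$

so an augmentation preserves the content with probability $\eta$. We take $\phi=xy^\top$, which represents all inner products of linear encoders. We put $p=d^2$ and $\mu=\|\Sigma\|^2$, and assume

$$\eta\to0,\qquad\mu\to\infty,\qquad\mu/d\to0.$$

When $\|\Sigma\|_{\rm op}$ is small, $\mu/2$ approximates the mutual information of a matched pair.

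The quality of a critic is

$$u(W)=\langle W,\Sigma\rangle^2/\|W\|^2.$$

Thus $\sqrt u$ is the gap between the mean scores of matched and negative pairs, in standard deviations of a negative score. Also, $u/\mu$ is the squared cosine between $W$ and $\Sigma$. Throughout, $n_*=p/(\eta\mu)^2$ and $n=\lambda n_*$.

With its negative term evaluated exactly, InfoNCE equals $\langle W,\hat C\rangle-\|W\|^2/2$, where $\hat C=\frac1n\sum_ix_iy_i^\top$. Its maximizer is $\hat C$. An informed learner averages only the matched pairs and obtains $\hat C_1$. The second-moment estimates in Appendix A.1, at $U=0$, give

$$
u(\hat C)\sim\Big(\frac1\mu+\frac1\lambda\Big)^{-1},\qquad u(\hat C_1)\sim\Big(\frac1\mu+\frac\eta\lambda\Big)^{-1}. \tag{1}
$$

## 4 Learning Curve of Rényi Contrastive Learning

### 4.1 Dynamics of gradient ascent

Start from $W_0=0$ and iterate $W_{t+1}=W_t+\kappa\nabla\hat{\mathcal I}_\gamma(W_t)$ on fresh batches of size $hn_*$.

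**Theorem 4.1.** *In the Gaussian model, fix $h,s>0$ and take $\kappa=s/((\gamma-1)\eta\mu)$. Suppose $\kappa\to\bar\kappa<\infty$, and put $U_t=(\gamma-1)W_t$. For each fixed $t$, we have $\langle U_t,\Sigma\rangle\to a_t$ and $\|U_t\|^2\to b_t$ in probability, where $a_0=b_0=0$ and*

$$a_{t+1}=(1-\bar\kappa)a_t+se^{a_t},\qquad b_{t+1}=(1-\bar\kappa)^2b_t+\frac{s^2}he^{b_t}.$$

The proof is in Appendix A.2. The exponential weights amplify both the signal $a_t$ and the noise $b_t$. If $(\gamma-1)\eta\mu\to\infty$ and $s=h$, the two recursions coincide. Then $u_t=a_t^2/b_t$ satisfies

$$u_{t+1}=u_t+he^{u_t}. \tag{2}$$

This is Euler's scheme for $u'=e^u$, whose solution $\log\frac1{1-\lambda}$ diverges at $\lambda=1$.

A condition on the order is necessary for this behavior. Suppose $\lim(\gamma-1)\eta\mu\le1/e$ and $\bar\kappa\le1$. Then $s\le\bar\kappa/e$, so $a_t\le1$ by induction. Cauchy–Schwarz gives $u_{t+1}\le u_t+he^{2a_t-b_t}$, and hence $u_t\le e^2ht$. In that case, gradient ascent improves on InfoNCE by at most a constant factor.

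### 4.2 Training beyond the transition

Near the transition the weights become highly variable, so we control the norm of the critic. A *normalized step at radius $r$* uses a fresh batch to replace $W$ by

$$\nabla\hat{\mathcal I}_\gamma\Big(\frac r{\gamma-1}\frac W{\|W\|}\Big).$$

Up to scale, this is a full Frank–Wolfe step on a ball. Put $L=\min\{\mu,1/\eta\}$, and let $r_0$ be the small constant defined in Appendix A.1. Our schedule has two parameters, $T$ and $\delta$.

1. Run $T$ steps of gradient ascent with $s=h=\min\{\lambda,1\}/T$. Stop if $\lambda<1$.
2. Take normalized steps at radius $r_0$, with batch sizes $\delta2^{-j}n_*$ for $0\le j<\lceil\frac18\log_2L\rceil$.
3. Take one normalized step at radius $L^{-1/16}$ with all remaining pairs.

Each pair is used once, and there are $O(\log L)$ gradient evaluations.

**Theorem 4.2.** *In the Gaussian model, suppose $(\gamma-1)\eta\mu\to\infty$. Let $\lambda\in(0,1)$ be fixed, or let $\liminf\lambda>1$. Define*

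$$
u_*(\lambda)=\begin{cases}\log\frac1{1-\lambda},&\lambda<1,\\[2pt]\big(\frac1\mu+\frac\eta{\lambda-1}\big)^{-1},&\lambda>1.\end{cases}
$$

*For every $\varepsilon>0$, there are constants $T,\delta$ such that, for all large $d$, the output satisfies $|u(W)/u_*(\lambda)-1|\le\varepsilon$ with probability at least $1-\varepsilon$.*

The proof is in Appendix A.3. Up to a factor arbitrarily close to one, reaching squared cosine $c\in(0,1)$ takes

$$
n_*+\frac c{1-c}\frac{d^2}{\eta\mu}\quad\text{pairs with Rényi, and}\quad\frac c{1-c}\frac{d^2}{\eta^2\mu}\quad\text{with InfoNCE.}
$$

For example, if $\gamma=2$, $\mu=d^{0.9}$ and $\eta=d^{-0.8}$, these have orders $d^{1.9}$ and $d^{2.7}$.

### 4.3 General features and shared nuisance

Now let $P=\eta P_1+(1-\eta)P_0$, let $Q$ be the product of the marginals of $P$, and let $\phi$ be any feature map. Define the content and nuisance directions by

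$$\theta=\mathbb E_{P_1}\phi-\mathbb E_{P_0}\phi,\qquad\nu=\mathbb E_{P_0}\phi-\mathbb E_Q\phi.$$

Define $\mu$, $u$ and $n_*$ with $\theta$ in place of $\Sigma$.

**Assumption 4.1.** *For a fixed $K$, under each of $P_1,P_0,Q$, every unit vector $v$ satisfies $\mathbb E\exp(|\langle v,\phi-\mathbb E\phi\rangle|/K)\le2$. Moreover, $\operatorname{tr}\operatorname{Cov}_{P_1}(\phi)\sim p$, $\eta\to0$, $\mu\to\infty$ and $\mu^2\le p$.*

The Gaussian model satisfies this assumption with $\theta=\Sigma$ and $\nu=0$.

**Theorem 4.3.** *Suppose Assumption 4.1 holds, $\lambda\to\infty$, and either*

- *(a) $P_0=Q$ and $(\gamma-1)\eta\sqrt\mu\to\infty$; or*
- *(b) $\eta\sqrt\mu\to\infty$, $\|\nu\|^2=o(\mu)$ and $\langle\nu,\theta\rangle=o(\eta\mu)$.*

*Replace stage 1 by one gradient at zero, on $h_0n_*$ pairs. For every $\varepsilon>0$, there are constants $h_0,\delta$ such that, for all large $p$, with probability at least $1-\varepsilon$,*

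$$u(W)\ge(1-\varepsilon)\Big(\frac1\mu+\frac\eta\lambda\Big)^{-1}.$$

The proof is in Appendix A.3. Case (b) gives a separation that persists with unlimited data. Take Gaussian views with $P_0=P_\nu$, $P_1=P_{\nu+\theta}$, $\nu\perp\theta$ and $1\ll\eta^2\mu\ll\|\nu\|^2\ll\mu$. InfoNCE converges to $\nu+\eta\theta$, whose cosine with the content tends to zero. The cosine of the Rényi output can be made arbitrarily close to one.

## 5 Optimality among All Losses and Architectures

### 5.1 Gradient learners

A training step averages a per-pair gradient $q(x,y)\in\mathbb R^k$, where $k$ is the number of parameters. The loss, the architecture and any data filter enter through $q$. Terms that involve only negatives need no data, since $Q$ is known.

The batch average has covariance $\operatorname{Cov}_P(q)/m\succeq(1-\eta)\operatorname{Cov}_Q(q)/m$. We model its noise as Gaussian with the smaller covariance.

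**Definition 5.1.** A *gradient learner with $k$ parameters* adaptively chooses functions $q_t\in L^2(Q;\mathbb R^k)$ and positive integers $m_t$. At step $t$ it spends $m_t$ pairs and receives a fresh draw from

$$\mathcal N\Big(\mathbb E_Pq_t,\ \frac{1-\eta}{m_t}\operatorname{Cov}_Q(q_t)\Big).$$

Its choices and its output $W\in\mathbb R^{d\times d}$ may be arbitrary randomized functions of the previous answers.

Rényi ascent has this form, with $q_t=e^{\langle U_t,\phi\rangle}(1,\phi)$ and $k=d^2+1$. The proof of Theorem 4.1 uses only the covariance and fourth-moment bounds of the batch noise, so it also applies to these answers.

### 5.2 A sharp lower bound

Let $\Gamma$ be the law of a $d\times d$ matrix with independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma^2=\mu/d^2$. Let $\Pi$ be $\Gamma$ conditioned on

$$\mathcal K=\{\|\Sigma\|_{\rm op}\le\rho\},\qquad\rho=3\sqrt{\mu/d}.$$

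Both $\mathcal K$ and the shell $\mathcal S=\{|\|\Sigma\|^2-\mu|\le1\}$ have $\Gamma$-probability tending to one. In this section we assume $\eta\to0$, $\mu\to\infty$, and, for some fixed $c>0$,

$$\mu\le d^{1-c},\qquad\eta\ge d^{-1/c},\qquad k\le d^{4-c}/\mu. \tag{3}$$

In particular, $k=d^3$ is allowed.

**Theorem 5.1.** *Let $\Sigma\sim\Pi$, and fix $\lambda_0\in(0,1)$ and $\varepsilon>0$. The following hold with probability tending to one, uniformly over gradient learners that spend at most $\lambda_0n_*$ pairs.*

1. *The output satisfies $u(W)\le\log\frac1{1-\lambda_0}+\varepsilon$.*
2. *Suppose the learner is then given $\lambda_1n_*$ further pairs in full, for a fixed $\lambda_1>0$, and is told which are matched. Its output satisfies $u(W)\le(\lambda_1+\varepsilon)/\eta$.*

Part 1 matches the first branch of Theorem 4.2. For $\lambda>1$, take $\lambda_0$ close to one and $\lambda_1=\lambda-\lambda_0$. Together with $u\le\|\Sigma\|^2$, part 2 matches the second branch whenever $\eta\mu\to0$ or $\eta\mu\to\infty$. In the remaining window, it is within a factor of two.

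The proof rests on a tail bound for the signal in an arbitrary gradient. Put $B=1/(2\sigma^2)$.

**Lemma 5.1.** *Fix $\varepsilon\in(0,1)$ and $V<\infty$. For all large $d$, every $q$ with $\mathbb E_Qqq^\top\preceq I_k$ and every $v\in[0,V]$ satisfy*

$$\Pi\big(\Sigma\in\mathcal S,\ \|\mathbb E_{P_\Sigma}q\|^2>\mu e^{v+\varepsilon}\big)\le e^{-(v-\varepsilon)B}.$$

We sketch the argument here; the full proofs are in Appendices A.4 and A.5. A learner holding $vB$ nats of information about $\Sigma$ has $u$ at most about $v$. By the lemma, it cannot find a gradient whose squared signal is much above $\mu e^v$. Each further pair therefore supplies at most about $\eta^2\mu e^v/2=Be^v/n_*$ nats. This gives $dv/d\lambda\le e^v$, and Rényi ascent attains equality.

## 6 Conclusion and Discussion

Weighting easy positives exponentially reduces the cost of hard augmentations, relative to an informed learner, from a factor $1/\eta$ to an additive $n_*$ pairs. In the Gaussian model, no gradient learner covered by (3) can shorten this initial period.

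**Limitations and future works.** The upper bounds concern critics that are linear in their parameters, with zero skew and a schedule that depends on $\eta$ and $\mu$. The lower bound idealizes mini-batch noise as Gaussian and does not cover the reuse of data. The results of [10, 11] suggest that reuse could lower the threshold to $n_*/e$, but we have not proved this.

## A Proofs

The constants $C$ and $c'>0$ do not depend on the dimension and may change between occurrences.

### A.1 Decomposition of the gradient

We work under Assumption 4.1. Put $\beta=\gamma-1$, $U=\beta W$ and $g=\gamma/\beta\le g_0:=\gamma_0/(\gamma_0-1)$. For $R\in\{P_1,P_0,Q\}$, define

$$w=\frac{e^{\langle U,\phi\rangle}}{\mathbb E_Re^{\langle U,\phi\rangle}},\qquad\psi_R(U)=\mathbb E_R[w\phi],\qquad\zeta=w(\phi-\psi_R(U)).$$

Call $U$ *tame* if $\mathbb E_Rw^8\le C$ for all three laws, at both $U$ and $gU$. Hölder's inequality and the tail assumption then give

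$$
\|\psi_R(U)-\mathbb E_R\phi\|\le C,\quad\mathbb E\zeta=0,\quad\operatorname{Cov}(\zeta)\preceq CI,\quad\mathbb E\|\zeta\|^4\le Cp^2. \tag{4}
$$

Jensen's inequality gives $w\le e^{\langle U,\phi-\mathbb E_R\phi\rangle}$. Hence $U$ is tame whenever $\|U\|\le r_0:=1/(8g_0\max\{K,1\})$.

For $N$ independent copies of $\zeta$, expanding the square gives $\operatorname{Var}\|\sum_i\zeta_i\|^2\le C(Np^2+N^2p)$. Thus, as $N\to\infty$,

$$\Big\|\sum_i\zeta_i\Big\|^2=N\,\mathbb E\|\zeta\|^2+o_P(Np). \tag{5}$$

Split a batch into its $m_1$ pairs from $P_1$ and $m_0$ pairs from $P_0$. Let $\Xi_j=\bar\zeta_j/\bar w_j$, where bars denote averages within group $j$. Define $\Xi_Q$ in the same way from the negative pairs, using $gU$. The gradient $G=\nabla\hat{\mathcal I}_\gamma(W)$ is exactly

$$G=\hat\pi\theta_U+D(U)+\hat\pi\Xi_1+(1-\hat\pi)\Xi_0-\Xi_Q, \tag{6}$$

where

$$
\theta_U=\psi_{P_1}(U)-\psi_{P_0}(U),\qquad D(U)=\psi_{P_0}(U)-\psi_Q(gU),
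$$

$$
\frac{\hat\pi}{1-\hat\pi}=\frac{m_1\bar w_1\,\mathbb E_{P_1}e^{\langle U,\phi\rangle}}{m_0\bar w_0\,\mathbb E_{P_0}e^{\langle U,\phi\rangle}}.
$$

For tame $U$, (4) gives $\|\theta_U-\theta\|\le C$.

Let $U$ be tame, $m=hn_*$, $M\ge1$ and $\omega=\sqrt{M/h}$. Since $\mu^2\le p$, we have

$$p/m=\eta^2\mu^2/h,\qquad\mu/m\le\eta^2\mu/h,\qquad\eta m\ge h/\eta.$$

An order-two U-statistic has variance at most that of its kernel divided by $\lfloor m/2\rfloor$. By Chebyshev's inequality, the following therefore hold with probability at least $1-C/M-C\eta/h$. The quantities $m_1/(\eta m)$, $\bar w_1$, $\bar w_0$ and $\bar w_Q$ lie in $[1/2,2]$, and

$$
\begin{aligned}
\|\Xi_1\|&\le\omega\sqrt\eta\,\mu,&|\langle\Xi_1,\theta\rangle|&\le\omega\sqrt{\eta\mu},\\
\|\Xi_j\|&\le\omega\eta\mu,&|\langle\Xi_j,\theta\rangle|&\le\omega\eta\sqrt\mu\qquad(j=0,Q).
\end{aligned} \tag{7}
$$

When $h$ is bounded below, the four quantities above also tend to one in probability.

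In the Gaussian model, Gaussian integration gives $\psi_Q(U)=\sum_{j\ge0}U(U^\top U)^j$. We have $\beta(g-1)=1$ and $\beta(g^{2j+1}-1)\le(2j+1)g^{2j}$. Consequently, if $g\|U\|_{\rm op}\le1/2$, the nuclear norm satisfies

$$\|\beta D(U)+U\|_*\le C\|U\|_{\rm op}\|U\|^2. \tag{8}$$

### A.2 Proof of Theorem 4.1

We prove the stated limits by induction, together with

$$\|U_t\|_{\rm op}\to0,\qquad\|U_t^\top\Sigma\|\to0$$

in probability. All four hold at $t=0$. By passing to almost surely convergent subsequences and conditioning on the past, we may treat $U=U_t$ as deterministic. Write $a=a_t$ and $b=b_t$.

**The weights.** The score $x^\top Uy$ is a quadratic form in a standard Gaussian vector, with eigenvalues bounded in absolute value by $\|U\|_{\rm op}$. Under $Q$, its mean is zero and its variance tends to $b$. Under $P_\Sigma$, its mean tends to $a$, and Wick's formula gives its variance as

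$$\|U\|^2+\operatorname{tr}\big((U^\top\Sigma)^2\big)\to b.$$

Since the eigenvalues tend to zero, its moment generating functions converge locally uniformly to those of $\mathcal N(0,b)$ and $\mathcal N(a,b)$. Hence $U$ is tame, $\mathbb E_Qw^2\to e^b$, and

$$\hat\pi=(1+o_P(1))\eta e^a.$$

Also, $\|xy^\top\|^2/p\to1$ in $L^2(Q)$, so $\mathbb E_Q\|\zeta\|^2=(e^b+o(1))p$.

**The update.** We have $U_{t+1}=U+\frac s{\eta\mu}G$. We examine the terms of (6) after multiplication by $s/(\eta\mu)$.

- The term $\hat\pi\theta_U$ contributes a matrix of norm $O_P(\mu^{-1/2})$, whose inner product with $\Sigma$ tends to $se^a$.
- By (8), the term $D(U)$ contributes $-\kappa U$ plus an error of nuclear norm $o(1)$. The error has vanishing norm and vanishing inner product with $\Sigma$.
- By (7), all three noise terms have vanishing inner product with $\Sigma$. The term $\hat\pi\Xi_1$ contributes norm $O_P(\sqrt\eta)$.

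The negative noise also has vanishing norm. Indeed, for $V=gU$,

$$\mathbb E_y[e^{x^\top Vy}xy^\top]=e^{\|V^\top x\|^2/2}xx^\top V$$

has expected squared norm $O(d)$, as does the corresponding average over $x$. The Hoeffding decomposition gives

$$\|\Xi_Q\|^2=O_P(d/m+p/m^2)=o_P(\eta^2\mu^2).$$

It remains to examine $Z=\frac s{\eta\mu}(1-\hat\pi)\Xi_0$. By (4) and (5),

$$\|Z\|^2\to\frac{s^2}he^b,\qquad\langle Z,U\rangle=O_P(1/d),\qquad\|Z^\top\Sigma\|^2=O_P(\mu/d).$$

For the operator norm, let $S=\sum_{i\le m_0}\zeta_i$ and condition on $m_0$. By (4), both $\mathbb E\zeta\zeta^\top$ and $\mathbb E\zeta^\top\zeta$ are at most $CdI$. Only equal or paired indices survive in the fourth moment, so

$$
\mathbb E\operatorname{tr}(SS^\top)^2\le m\,\mathbb E\|\zeta\|^4+m^2\big(\|\mathbb E\zeta\zeta^\top\|^2+2\|\mathbb E\zeta^\top\zeta\|^2\big)\le C(md^4+m^2d^3).
$$

Thus $\|Z\|_{\rm op}^4=O_P(1/m+1/d)=o_P(1)$.

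We have shown that $U_{t+1}=(1-\kappa)U+Z+o_P(1)$ in Frobenius norm, and that $\langle U_{t+1},\Sigma\rangle\to(1-\bar\kappa)a+se^a$. All four inductive claims follow. ∎

### A.3 Proof of Theorems 4.2 and 4.3

Under the hypotheses of either theorem, there is a sequence $\epsilon_p\to0$ such that, for all $\|U\|\le r_0$,

$$
\|D(U)\|\le\epsilon_p\min\{\eta\mu,\sqrt\mu\},\qquad|\langle D(U),\theta\rangle|\le\epsilon_p\eta\mu\big(1+|\langle U,\theta\rangle|\big). \tag{9}
$$

For Theorem 4.2, this follows from (8) and $\beta\eta\mu\to\infty$. In case (a) of Theorem 4.3, the derivative of $\psi_Q$ is a tilted covariance of bounded operator norm, so $\|D(U)\|\le C/\beta=o(\eta\sqrt\mu)$. In case (b), use $\|D(U)-\nu\|\le C$.

Write $z(W)=\langle W,\theta\rangle/\|W\|$, so that $u=z^2$.

**Lemma A.1.** *Suppose $\|U\|\le r_0$, $a=\langle U,\theta\rangle\ge0$, and $\omega=\sqrt{M/h}\le L^{1/4}$. For large $p$, with probability at least $1-C/M-C\eta/h$,*

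$$\hat\pi\ge c'\min\{1,\eta e^a\},\qquad z(G)\ge c'\min\Big\{L^{1/4},\frac{e^a}{\omega+\epsilon_p}\Big\}.$$

*Proof.* Work on the event of (7). Jensen's inequality and the tail assumption give $\mathbb E_{P_1}e^{\langle U,\phi\rangle}/\mathbb E_{P_0}e^{\langle U,\phi\rangle}\ge e^a/2$. This proves the first claim. By (6), (7) and (9),

$$
\langle G,\theta\rangle\ge\hat\pi\big(\mu-C\sqrt\mu-\omega\sqrt{\eta\mu}\big)-\epsilon_p\mu\min\{1,\eta(1+a)\}-2\omega\eta\sqrt\mu\ge\hat\pi\mu/2,
$$

and

$$\|G\|\le2\hat\pi\sqrt\mu+\hat\pi\omega\sqrt\eta\,\mu+(2\omega+\epsilon_p)\eta\mu.$$

Dividing gives $1/z(G)\le C\big(L^{-1/4}+(\omega+\epsilon_p)e^{-a}\big)$. ∎

**Stage 2.** Fix $\delta\in(0,1)$. With the constant $c'$ of Lemma A.1, choose $z_0\ge1$ so large that

$$c'\delta2^{-j-1}\exp(r_0z_02^j)\ge2^{j+1}z_0\qquad\text{for all }j\ge0.$$

Suppose the stage starts with $z(W)\ge z_0$. At step $j$, apply the lemma with $h=\delta2^{-j}$ and $M=\omega=2^j/\delta$. Since $2^j\le L^{1/8}$, both $\omega\le L^{1/4}$ and $c'L^{1/4}\ge2^{j+1}z_0$ hold for large $p$. Hence $z\ge2^jz_0$ before the step implies $z\ge2^{j+1}z_0$ after it.

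The stage ends with $z(W)\ge L^{1/8}$. It uses at most $2\delta n_*$ pairs and fails with probability at most $C\delta+C\eta L^{1/8}/\delta=C\delta+o(1)$.

**Stage 3.** Let the last batch have size $hn_*$, with $h$ bounded below. Now $\|U\|=L^{-1/16}$ and $a\ge L^{1/16}$. Thus $\hat\pi\ge c'\min\{1,\eta L^2\}$ with probability tending to one. Write

$$G/\hat\pi=\theta+\Xi_1+E,\qquad S^2=\mu+\eta\mu^2/h.$$

We claim that $\|E\|=o_P(S)$ and $\langle E,\theta\rangle=o_P(\mu)$. If $\eta L^2\ge1$, then $\hat\pi\ge c'$, and both claims follow from (7) and (9). Otherwise $L=\mu$ and $\hat\pi\ge c'\eta\mu^2$, and the same bounds give $\|E\|=O_P(1)$.

Since $\|U\|\to0$, we have $\mathbb E_{P_1}\|\zeta\|^2\sim p$. By (5) and (7),

$$\|\Xi_1\|^2=(1+o_P(1))\eta\mu^2/h,\qquad\langle\Xi_1,\theta\rangle=o_P(\mu).$$

Consequently,

$$u(G)=(1+o_P(1))\frac{\mu^2}{S^2}=(1+o_P(1))\Big(\frac1\mu+\frac\eta h\Big)^{-1}. \tag{10}$$

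*Proof of Theorem 4.2.* By Theorem 4.1, stage 1 gives $z(W_T)\to\sqrt{u_T}$, where $u_T$ is defined by (2). If $\lambda<1$, convergence of Euler's scheme gives $u_T\to\log\frac1{1-\lambda}$ as $T\to\infty$.

If $\lambda>1$, the step is $h=1/T$. For every $\lambda'<1$, we have $u_T\ge u_{\lfloor\lambda'T\rfloor}\to\log\frac1{1-\lambda'}$. Hence $u_T\to\infty$. Choose $\delta$ small, and then choose $T$ with $u_T>z_0^2$. Equation (10) applies with $\lambda-1-2\delta\le h\le\lambda-1$. ∎

*Proof of Theorem 4.3.* Apply Lemma A.1 with $U=0$ and $M=1/\delta$. If $h_0$ is a sufficiently large constant, then $z(G)\ge z_0$ with probability at least $1-C\delta-o(1)$. Equation (10) applies with $h\sim\lambda$. Taking $\delta$ small completes the proof. ∎

### A.4 Proof of Lemma 5.1

Write $\mathbb E_\Sigma$ for expectation under $P_\Sigma$. We use two standard inequalities.

- Since $\mathcal K$ is convex, $\operatorname{Var}_\Pi(f)\le\sigma^2\mathbb E_\Pi\|\nabla f\|^2$ for smooth $f$ [19].
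- If $\Gamma(A)\ge1/4$, Gaussian isoperimetry [20] gives $\Gamma(\operatorname{dist}(\Sigma,A)\ge t)\le\exp(-(t/\sigma-1)_+^2/2)$.

We will construct a set $A$ with $\Pi(A)\ge1/2$ such that $\|\mathbb E_\Sigma q\|^2\le\mu e^{v+\varepsilon}$ at every point of $\mathcal K\cap\mathcal S$ within distance $\sqrt v$ of $A$. All estimates are uniform in $q$ and $v$.

**Step 1: the average matched law is close to $Q$.** Let $\bar P=\int P_\Sigma\,d\Pi$ and $r=d\bar P/dQ$. Independently draw $\Sigma\sim\Pi$, standard Gaussian vectors $x,z$, and a copy $\xi$ of $\|x\|$. Put $x'=\xi x/\|x\|$ and

$$y=\Sigma^\top x+(I-\Sigma^\top\Sigma)^{1/2}z,\qquad y'=\Sigma^\top x'+(I-\Sigma^\top\Sigma)^{1/2}z.$$

Both $(x,y)$ and $(x',y')$ have law $\bar P$. By left orthogonal invariance of $\Pi$, the direction of $x'$ is uniform and independent of $y'$. Also, $\|x\|$ is independent of $(x',y')$. Hence $(x,y')\sim Q$.

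Given $(\Sigma,x,\xi)$, the vectors $y,y'$ are Gaussian with the same covariance. Their means have Mahalanobis distance at most $2\rho|\|x\|-\xi|$. By data processing, for $\ell\ge1$,

$$\mathbb E_Qr^\ell\le\mathbb E\exp\big(2\ell^2\rho^2(\|x\|-\xi)^2\big).$$

The variable $\|x\|-\xi$ is sub-Gaussian with an absolute constant. The right side is therefore at most $2$ when $\ell=c'/\rho$. By (3), this $\ell$ grows at least as fast as a power of $d$.

Set $\Omega=\{r\le e^{\varepsilon/2}\}$ and $\tilde q=q\mathbf 1_\Omega$. Then

$$\mathbb E_{\bar P}\tilde q\tilde q^\top\preceq e^{\varepsilon/2}I. \tag{11}$$

Hölder's inequality gives

$$
\mathbb E_{\bar P}\big[\|q\|^{3/2}\mathbf 1_{\Omega^c}\big]\le k^{3/4}\big(\mathbb E_Q[r^4\mathbf 1_{\Omega^c}]\big)^{1/4}\le k^{3/4}\big(2e^{-\varepsilon(\ell-4)/2}\big)^{1/4}\to0. \tag{12}
$$

**Step 2: likelihood ratios of nearby parameters.** Fix $\Sigma'\in\mathcal K$, and let $C_{\Sigma'}$ be the covariance matrix of $P_{\Sigma'}$. Define

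$$
\Lambda_\Delta=\frac{dP_{\Sigma'+\Delta}}{dP_{\Sigma'}},\qquad\tilde\Delta=C_{\Sigma'}^{-1/2}\begin{pmatrix}0&\Delta\\\Delta^\top&0\end{pmatrix}C_{\Sigma'}^{-1/2}.
$$

For perturbations of small operator norm, Gaussian integration gives

$$
\mathbb E_{\Sigma'}\Lambda_\Delta\Lambda_{\Delta'}=\det(I-\tilde\Delta\tilde\Delta')^{-1/2},\qquad\mathbb E_{\Sigma'}\Lambda_\Delta^3=\det(I+\tilde\Delta)^{-1}\det(I-2\tilde\Delta)^{-1/2}.
$$

For any matrix $H$, we also have $\frac12\operatorname{tr}(\tilde\Delta\tilde H)=\langle\Delta,H\rangle+O(\rho)\|\Delta\|\|H\|$.

Suppose $\|\Delta\|=O(1)$ and $\|\Delta\|_{\rm op}=O(\rho)$. Expanding the log determinants yields

$$\mathbb E_{\Sigma'}\Lambda_\Delta^2=e^{\|\Delta\|^2+o(1)},\qquad\mathbb E_{\Sigma'}\Lambda_\Delta^3\le C. \tag{13}$$

Differentiating the first determinant once in each argument, in direction $H$, yields

$$
\mathbb E_{\Sigma'}(\partial_H\Lambda_\Delta)^2=e^{\|\Delta\|^2}\big(\|H\|^2+\langle\Delta,H\rangle^2+o(\|H\|^2)\big). \tag{14}
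$$

In whitened coordinates, the Hermite coefficients of $\Lambda_\Delta$ have generating function $t\mapsto\exp(t^\top\tilde\Delta t/2)$. Hence $\Lambda_\Delta=\sum_jh_j(\Delta)$, where $h_j$ is homogeneous of degree $j$ in $\Delta$ and has pure Hermite degree $2j$. These terms are mutually orthogonal, as are their directional derivatives. Applying (13) and (14) at $R\Delta$ shows that, for every fixed $R>1$ and all large $d$,

$$
\|h_j(\Delta)\|_{L^2(P_{\Sigma'})}\le C_RR^{-j},\qquad\|\partial_Hh_{j+1}(\Delta)\|_{L^2(P_{\Sigma'})}\le C_R\|H\|R^{-j}. \tag{15}
$$

**Step 3: derivatives are nearly affine at typical parameters.** Put

$$F(\Sigma)=\mathbb E_\Sigma\tilde q,\qquad\bar F(\Delta)=\int F(\Sigma+\Delta)\,d\Pi(\Sigma).$$

The function $F$ is smooth on $\{\|\Sigma\|_{\rm op}<1\}$, since $\tilde q\in L^2(Q)$. The Gaussian density $p_\Sigma$ satisfies $\partial_{\Sigma_{ab}}p_\Sigma=\partial_{x_a}\partial_{y_b}p_\Sigma$. On $\mathcal K$ we have $\|C_\Sigma^{-1}\|_{\rm op}\le2$. Bessel's inequality for Hermite degree $2j$ therefore gives

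$$\|\nabla^jF(\Sigma)\|^2\le4^j(2j)!\,\mathbb E_\Sigma\|\tilde q\|^2\le16^j(j!)^2\,\mathbb E_\Sigma\|\tilde q\|^2,$$

where tensors carry the Frobenius norm. Define

$$T_j(\Sigma)=\nabla^jF(\Sigma)-\mathbb E_\Pi\nabla^jF-(\mathbb E_\Pi\nabla^{j+1}F)[\Sigma],$$

with brackets denoting contraction. Since $\Pi$ is centered, both $T_j$ and $\nabla T_j$ have mean zero. Applying the Poincaré inequality twice, and then (11), gives

$$
\frac{\mathbb E_\Pi\|T_j\|^2}{(j!)^2}\le\frac{\sigma^4\,\mathbb E_\Pi\|\nabla^{j+2}F\|^2}{(j!)^2}\le2k\sigma^416^{j+2}(j+2)^4.
$$

Apply Markov's inequality to $\sum_j32^{-j}\|T_j\|^2/(j!)^2$, to the trace of (11), and to (12). We obtain a set $A\subset\mathcal K\cap\mathcal S$, with $\Pi(A)\ge1/2$, whose points $\Sigma'$ satisfy

$$
\frac{\|T_j(\Sigma')\|}{j!}\le C6^j\sigma^2\sqrt k\ \ (j\ge0),\qquad\mathbb E_{\Sigma'}\|\tilde q\|^2\le20k,\qquad\mathbb E_{\Sigma'}\big[\|q\|^{3/2}\mathbf 1_{\Omega^c}\big]\le1. \tag{16}
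$$

**Step 4: the signal near $A$.** Let $\Sigma=\Sigma'+\Delta\in\mathcal K\cap\mathcal S$, where $\Sigma'\in A$ and $\|\Delta\|^2\le v$. Then $\|\Delta\|_{\rm op}\le2\rho$. Because both parameters lie in $\mathcal S$, we also have $|\langle\Delta,\Sigma'\rangle|\le1+V/2$. For $|t|\le1$, expand

$$F(\Sigma'+t\Delta)-\bar F(t\Delta)-\nabla\bar F(t\Delta)[\Sigma']=\sum_{j\ge0}e_jt^j.$$

We have $e_j=T_j(\Sigma')[\Delta^{\otimes j}]/j!$. This identity and (16) give the first bound below. Applying (11), (15) and (16) to the three functions separately gives the second:

$$\|e_j\|\le C^{j+1}\sigma^2\sqrt k,\qquad\|e_j\|\le C_R\sqrt{k\mu}\,R^{-j}.$$

Here $C\ge1$ does not depend on $R$. Take the geometric mean of these bounds with weights $1-c/8$ and $c/8$, and choose $R$ such that $CR^{-c/8}\le1/2$. Since $\sqrt\mu/\sigma^2\le d^2$, condition (3) gives

$$\sum_j\|e_j\|\le C\sigma^2\sqrt k\,d^{c/4}\le C\sqrt\mu\,d^{-c/4}=o(\sqrt\mu).$$

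To bound the remaining terms, test them against unit vectors in $\mathbb R^k$ and apply Cauchy–Schwarz jointly over $\Pi$ and the data. Equations (11), (13) and (14), with $H=\Sigma'$, give

$$\|\bar F(\Delta)\|\le C,\qquad\|\nabla\bar F(\Delta)[\Sigma']\|^2\le(1+o(1))\mu e^{v+\varepsilon/2}.$$

Finally, Hölder's inequality, (13) and (16) give $\|\mathbb E_\Sigma[q\mathbf 1_{\Omega^c}]\|\le C$. Combining these estimates shows that $\|\mathbb E_\Sigma q\|^2\le\mu e^{v+\varepsilon}$ for large $d$.

For large $d$, we have $\Pi\le2\Gamma$ and $\Gamma(A)\ge1/4$. The probability in the lemma is therefore at most

$$2\exp\big(-(\sqrt v/\sigma-1)_+^2/2\big)\le e^{-(v-\varepsilon)B}.\qquad∎$$

### A.5 Proof of Theorem 5.1

Condition on the learner's own randomness. Center and whiten each $q_t$ under $Q$, discarding directions of zero variance. These directions are also constant under $P$, because $P\ll Q$. After rescaling, answer $t$ is $\delta_t+Z_t$, where $Z_t$ is standard Gaussian and

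$$\delta_t=\eta\sqrt{\frac{m_t}{1-\eta}}\,\mathbb E_\Sigma q_t.$$

Put $\tau_t=(m_1+\dots+m_t)/n_*$. Then

$$\tfrac12\|\delta_t\|^2=\frac{B(\tau_t-\tau_{t-1})}{1-\eta}\,\frac{\|\mathbb E_\Sigma q_t\|^2}\mu. \tag{17}$$

Consider a reference experiment in which $\Sigma\sim\Pi$ but all answers are pure noise. There, the learner's choices are independent of $\Sigma$. The log-likelihood ratio of the actual experiment after $t$ answers is

$$\mathcal L_t=\sum_{j\le t}\big(\langle\delta_j,Z_j\rangle+\tfrac12\|\delta_j\|^2\big).$$

Fix $\epsilon\in(0,1)$ with $e^{5\epsilon}\lambda_0<1$, and define $v(\tau)=-\log(1-e^{5\epsilon}\tau)$. This function is convex and satisfies $v'=e^{v+5\epsilon}$. Call query $t$ *lucky* if

$$\|\mathbb E_\Sigma q_t\|^2>\mu e^{v(\tau_{t-1})+4\epsilon}.$$

If it is not lucky, then for large $d$, equation (17) gives

$$\tfrac12\|\delta_t\|^2\le B(\tau_t-\tau_{t-1})v'(\tau_{t-1})\le B\big(v(\tau_t)-v(\tau_{t-1})\big).$$

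Given $\Sigma$, whether a query is lucky is determined before its answer is drawn. The martingale $\sum_j\langle\delta_j,Z_j\rangle$, stopped before the first lucky query, thus has variance at most $2Bv(\lambda_0)$. By Doob's inequality, its maximum exceeds $\epsilon B$ with probability $O(1/B)$. Outside this event,

$$\mathcal L_t\le B(v(\tau_t)+\epsilon) \tag{18}$$

whenever the first $t$ queries are not lucky.

In the reference experiment, $q_{t+1}$ and $\tau_t$ are independent of $\Sigma$. Changing measure and applying Lemma 5.1 at level $v(\tau_t)+3\epsilon$ gives

$$
\Pr\big(\Sigma\in\mathcal S,\ (18)\text{ holds},\ \text{query }t+1\text{ is lucky}\big)\le\mathbb E_{\rm ref}\big[e^{B(v(\tau_t)+\epsilon)}e^{-B(v(\tau_t)+2\epsilon)}\big]=e^{-\epsilon B}.
$$

There are at most $n_*\le d^{2+2/c}$ queries, and $B\ge d/2$. By a union bound, with probability tending to one no query is lucky, and the final log-likelihood ratio is at most $B(v(\lambda_0)+\epsilon)$.

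For a fixed $W\ne0$, the variable $\langle W,\Sigma\rangle/\|W\|$ has law $\mathcal N(0,\sigma^2)$ under $\Gamma$. Hence

$$\Pi(u(W)>y)\le4e^{-yB}. \tag{19}$$

A further change of measure gives

$$\Pr\big(u(W)>v(\lambda_0)+2\epsilon\big)\le4e^{-\epsilon B}+o(1).$$

Taking $\epsilon$ small proves part 1.

For part 2, extend the reference experiment by keeping the same law for the labels and drawing all additional pairs from $Q$. The number of matched pairs is $(1+o_P(1))\eta\lambda_1n_*$, which tends to infinity. Given $\Sigma\in\mathcal K\cap\mathcal S$, each contributes an independent log-likelihood ratio with variance $\|\Sigma\|^2$ and mean

$$-\tfrac12\log\det(I-\Sigma^\top\Sigma)=(1+o(1))\mu/2.$$

Their sum is $(1+o_P(1))\lambda_1B/\eta$. Since $\eta\to0$, the total log-likelihood ratio is at most $(\lambda_1+\epsilon)B/\eta$ with probability tending to one. Changing measure and applying (19) with $y=(\lambda_1+2\epsilon)/\eta$ proves part 2. ∎
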